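# A Short Proof of Zero Duality Gap for Optimal Power Flow with Phase Shifters and Load Over-satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sojoudi and Lavaei proved that the optimal power flow (OPF) problem has zero duality gap if load over-satisfaction is allowed and every line outside a spanning tree carries a controllable phase shifter. Here the lines are resistive-inductive, the cost is convex, and the generator and voltage limits are finite. This work gives a short, self-contained proof of their theorem. It is first shown that any two operating points can be averaged: some third point does at least as well as their weighted mean, in the cost and in every constraint. One differentiation then shows that a minimizer of a quadratic penalty also minimizes a Lagrangian, and this closes the gap. The averaging reuses a geometric step of the original proof, but no convex relaxation, rank argument, separation theorem or constraint qualification is needed. Under the same assumptions, exactness of the second-order cone relaxation follows as a by-product.

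## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest way to operate a power network within its physical limits [1]. Power is quadratic in the bus voltages, so the problem is nonconvex, and even feasibility is NP-hard on trees [2]. This has motivated second-order cone (SOCP) relaxations [3] and the use of the Lagrangian dual, which is a semidefinite program (SDP) for quadratic costs [4]. Surveys can be found in [5], [6].

The main theorem of Sojoudi and Lavaei [7, Theorem 5] identifies networks on which the dual bound is always tight. If load over-satisfaction is allowed and every line outside a spanning tree has a controllable phase shifter, then the duality gap is zero. Radial networks, which need no phase shifters, are a special case [7, Theorem 3]. The proof passes through three relaxations, a rank-one completion over a cycle basis, and a duality criterion whose proof is referred to [4].

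Several related arguments are available. The papers [8] and [9] treat trees by bounding the rank of a dual matrix, and [10] treats phase shifters in the branch flow model. The simplest route known to the author is the primal argument of [11], which is presented and combined with phase shifters in [5, Theorems 1 and 10]. To reach a statement about the duality gap, that route has to:

1. relax OPF to a conic program;
2. move a relaxed solution to the boundary of the cone and recover the phases along a tree;
3. identify the Lagrangian dual of OPF with the dual of a relaxation;
4. establish strong duality for that relaxation, usually by verifying strict feasibility, as in [9], [12].

The present paper proves the theorem without steps 1, 3 and 4. The move in step 2 is applied to the mean of two operating points, where the Cauchy–Schwarz inequality makes it possible (Lemma 1). The multipliers are then read off from the constraint violations of a penalized minimizer (Theorem 1). These two short proofs are the whole argument. They treat radial and meshed networks together, and they cover infeasible instances and instances with no optimal multipliers.

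The individual ingredients have precedents. Raising the real part of a voltage product while fixing its imaginary part is the idea of [7, Lemma 2], and recovering phases along a tree is standard [5], [10]. The real-valued counterpart of the averaging appears in [13], [14]. The property in Lemma 1 is convexlikeness in the sense of Fan [15], and obtaining multipliers from a quadratic penalty is a classical device [16]. The contribution is to combine these into a direct proof. None of these results is assumed below.

*Notation 1:* The following symbols are used.

- $\mathrm{i}$: Imaginary unit.
- $(\cdot)^*$ and $(\cdot)^T$: Conjugate transpose and transpose.
- $\|\cdot\|$: Euclidean norm.
- $a_+$: Entrywise positive part of a real vector $a$.

## II. PROBLEM FORMULATION

Let a power network have buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$, each line being listed once with a fixed orientation. Write $\mathcal N(k)$ for the neighbors of bus $k$. The data and variables are as follows:

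- $y_{lm}=y_{ml}$: Series admittance of the line $(l,m)$.
- $y_{kk}$: Shunt admittance at bus $k$, which is arbitrary.
- $P_{D_k}+Q_{D_k}\mathrm i$: Given load at bus $k$.
- $P_{G_k}+Q_{G_k}\mathrm i$: Generation at bus $k$ (its limits are zero if there is no generator).
- $V_k$: Complex voltage at bus $k$.
- $\gamma_{lm}$: Phase shift on the line $(l,m)$. It is a free variable modulo $2\pi$ if the line has a controllable phase shifter, and is zero otherwise.

An *operating point* is any choice of $x=(\mathbf V,\gamma,\mathbf P_G,\mathbf Q_G)$, feasible or not. It determines the numbers

$$W_{kk}=|V_k|^2,\qquad W_{lm}=W_{ml}^*=V_lV_m^*e^{\gamma_{lm}\mathrm i},\qquad k\in\mathcal N,\ (l,m)\in\mathcal L. \tag{1}$$

Collect these numbers in $\mathbf W$, and set $u(x)=(\mathbf W,\mathbf P_G,\mathbf Q_G)$. For a function $h$ of $u$, the value $h(u(x))$ is abbreviated as $h(x)$. In either direction of a line, the power leaving bus $l$ through the series admittance is

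$$S_{lm}=(W_{ll}-W_{lm})\,y_{lm}^*. \tag{2}$$

The cost $f$ is any real-valued convex function of $\mathbf P_G$, $\mathbf Q_G$ and $W_{11},\dots,W_{nn}$. The standard choice is $\sum_k f_k(P_{G_k})$ with each $f_k$ convex.

*Notation 2:* An inequality between complex numbers is imposed on the real and imaginary parts separately.

**OPF:** Minimize $f(x)$ over all operating points $x$ subject to

$$P_k^{\min}\le P_{G_k}\le P_k^{\max} \tag{3a}$$

$$Q_k^{\min}\le Q_{G_k}\le Q_k^{\max} \tag{3b}$$

$$(V_k^{\min})^2\le W_{kk}\le (V_k^{\max})^2 \tag{3c}$$

$$\operatorname{Re}\{S_{lm}\}\le P_{lm}^{\max} \tag{3d}$$

$$y_{kk}^*W_{kk}+\sum_{l\in\mathcal N(k)}S_{kl}\le P_{G_k}-P_{D_k}+(Q_{G_k}-Q_{D_k})\mathrm i \tag{3e}$$

for every bus and for both directions of every line.

*Load over-satisfaction* means that the power balance (3e) is an inequality, and it is in force throughout the paper. The limits in (3a)–(3c) are finite, while any of the constraints (3d) may be absent. Two assumptions are made on the network:

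- **(A1)** Every line is resistive-inductive, that is, $y_{lm}^*\ge0$.
- **(A2)** Every cycle contains a line with a controllable phase shifter.

Assumption (A1) is part of the passivity condition of [7]. Assumption (A2) says that the lines without phase shifters form a forest. It holds for radial networks, and whenever all lines outside a spanning tree have phase shifters.

## III. MAIN RESULTS

Write the real inequalities in (3) as $g(x)\le0$, where $g$ is a vector of affine functions of $u$. Define

$$L(x,\lambda)=f(x)+\lambda^Tg(x),\qquad p=\inf_{g(x)\le0}f(x),\qquad d=\sup_{\lambda\ge0}\ \inf_x L(x,\lambda), \tag{4}$$

with $p=+\infty$ if OPF is infeasible. Every constraint in (3) is dualized. For the standard cost and no phase shifters, $L$ depends on $\mathbf V$ through a Hermitian form $\mathbf V^*A(\lambda)\mathbf V$. The inner infimum then imposes $A(\lambda)\succeq0$, and $d$ is the value of Dual OPF in [7].

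Since $L(x,\lambda)\le f(x)$ for feasible $x$ and $\lambda\ge0$, one always has $d\le p$. The duality gap is *zero* if $d=p$.

### A. Averaging of Operating Points

*Definition 1:* A real-valued function of $u=(\mathbf W,\mathbf P_G,\mathbf Q_G)$ is *admissible* if it is convex, and nonincreasing in $\operatorname{Re}\{W_{lm}\}$ for every line $(l,m)$.

The cost is admissible, since it does not involve the line entries $W_{lm}$. Raising $\operatorname{Re}\{W_{lm}\}$ by $\delta\ge0$ subtracts $\delta y_{lm}^*$ from both $S_{lm}$ and $S_{ml}$. Hence, under (A1), every entry of $g$ is admissible as well.

**Lemma 1:** Assume (A2). Given operating points $x',x''$ and $s\in[0,1]$, there is an operating point $x_s$ such that

$$h(x_s)\le(1-s)h(x')+s\,h(x'') \tag{5}$$

for all admissible functions $h$ simultaneously.

*Proof:* Let $u=(\mathbf W,\mathbf P_G,\mathbf Q_G)$ be the mean $(1-s)u(x')+s\,u(x'')$, and put $r_k=\sqrt{W_{kk}}$. On each line, the triangle and Cauchy–Schwarz inequalities give

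$$|W_{lm}|\le(1-s)|V'_l||V'_m|+s|V''_l||V''_m|\le r_lr_m. \tag{6}$$

Therefore, moving $W_{lm}$ horizontally to the right in the complex plane leads to a point $r_lr_me^{\theta_{lm}\mathrm i}$ on the circle of radius $r_lr_m$.

The lines without phase shifters form a forest. Working outward from a root of each tree, choose bus angles with $\varphi_l-\varphi_m=\theta_{lm}$ on these lines. On every other line, set $\gamma_{lm}=\theta_{lm}-\varphi_l+\varphi_m$. Let $x_s$ consist of these phase shifts, the voltages $V_k=r_ke^{\varphi_k\mathrm i}$, and $\mathbf P_G,\mathbf Q_G$.

By (1), $u(x_s)$ is obtained from $u$ by raising the numbers $\operatorname{Re}\{W_{lm}\}$ and changing nothing else. Monotonicity gives $h(x_s)\le h(u)$, and convexity gives (5). ∎

### B. Zero Duality Gap

**Theorem 1:** Under (A1) and (A2), the duality gap is zero for OPF with load over-satisfaction, for all loads, all real-valued convex costs, and all limits that are finite in (3a)–(3c). If OPF is feasible, its optimal value is attained.

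*Proof:* For $\rho=1,2,\dots$, consider the continuous function

$$\Phi_\rho(x)=f(x)+\rho\,\|g(x)_+\|^2 .$$

Since $|W_{lm}|\le\max_kW_{kk}$ at every operating point, the bounds (3a)–(3c) make $\|g(x)_+\|$ grow at least linearly with $\|u(x)\|$. The convex function $f$ is bounded below by an affine function of $u$. Thus $\Phi_\rho$ has compact sublevel sets, and so it has a minimizer $x_\rho$. Define

$$\lambda_\rho=2\rho\,g(x_\rho)_+\ge0 .$$

Let $x$ be any operating point. Apply Lemma 1 to $x_\rho$ and $x$. The averaged point cannot improve on $x_\rho$, so for all $s\in[0,1]$,

$$\Phi_\rho(x_\rho)\le(1-s)f(x_\rho)+sf(x)+\rho\,\big\|\big((1-s)g(x_\rho)+s\,g(x)\big)_+\big\|^2 .$$

Equality holds at $s=0$, so the derivative of the right side at $s=0$ is nonnegative. This derivative is $L(x,\lambda_\rho)-L(x_\rho,\lambda_\rho)$. Consequently,

$$L(x,\lambda_\rho)\ge L(x_\rho,\lambda_\rho)=f(x_\rho)+2\rho\,\|g(x_\rho)_+\|^2\ge\Phi_\rho(x_\rho).$$

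As $x$ was arbitrary, $d\ge\Phi_\rho(x_\rho)$ for every $\rho$.

If $d=+\infty$, then $p=+\infty$ as well. Otherwise, the sets $\{x:\Phi_\rho(x)\le d\}$ are nonempty, compact and decreasing in $\rho$, so they have a common point. That point satisfies $g(x)_+=0$ and $f(x)\le d$. Hence it is optimal and $p=d$. ∎

Theorem 1 contains Theorems 3 and 5 of [7]. The remaining material is not needed for its proof.

*Remark 1:* The averaging property is exactly what the theorem expresses. Let $p(b)$ be the optimal value under the constraints $g\le b$, which amounts to changing the loads and limits. If the gap is always zero, then $p(b)$ is a supremum of affine functions of $b$ and is therefore convex. Since $p(g(x'))\le f(x')$ and $p(g(x''))\le f(x'')$, an optimal point for $b=(1-s)g(x')+s\,g(x'')$ satisfies (5) for $f$ and for every entry of $g$.

### C. Second-Order Cone Relaxation

In the presence of phase shifters, [7] certifies a zero duality gap through a relaxation, called ROPF 3 there. That form of the result also follows from the construction above.

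**Relaxed OPF (ROPF):** Minimize $f(u)$ over $u=(\mathbf W,\mathbf P_G,\mathbf Q_G)$ subject to $g(u)\le0$ and

$$|W_{lm}|^2\le W_{ll}W_{mm},\qquad (l,m)\in\mathcal L. \tag{7}$$

**Corollary 1:** Under the assumptions of Theorem 1, ROPF has optimal value $p$. From any optimal solution of ROPF, the construction in Lemma 1 produces a globally optimal point $x$ of OPF. Moreover, $u(x)$ is an optimal solution of ROPF with equality throughout (7).

*Proof:* If $x$ is feasible for OPF, then $u(x)$ is feasible for ROPF, has the same cost, and satisfies (7) with equality. Conversely, the construction in Lemma 1 needs only $W_{kk}\ge0$ and $|W_{lm}|\le r_lr_m$. It therefore turns any feasible $u$ of ROPF into an operating point $x$ with $g(x)\le g(u)\le0$ and $f(x)=f(u)$. ∎

Any tighter relaxation of OPF is squeezed between ROPF and OPF. It thus has value $p$ and, if OPF is feasible, an optimal solution that comes from an operating point. This applies to the SDP relaxations that [7] uses for radial networks and for networks with phase shifters.

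### D. Other Line Limits

It is remarked in [7], without proof, that (3d) may be exchanged for a limit on voltage difference or apparent power. The next statement makes this precise for the series admittance of a line.

**Corollary 2:** Theorem 1 and Corollary 1 remain valid if, on any set of lines, (3d) is replaced or supplemented by constraints of the following types:

- i) an upper bound on $|V_le^{\gamma_{lm}\mathrm i}-V_m|^2$;
- ii) a common upper bound on $|S_{lm}|$ and $|S_{ml}|$.

*Proof:* The earlier proofs use only admissibility and the presence of (3a)–(3c). The quantity in (i) equals $W_{ll}+W_{mm}-2\operatorname{Re}\{W_{lm}\}$, which is admissible. For (ii), define in each direction

$$\sigma_{lm}=|y_{lm}|\sqrt{\big((W_{ll}-\operatorname{Re}\{W_{lm}\})_+\big)^2+\operatorname{Im}\{W_{lm}\}^2}.$$

This function is admissible and never exceeds $|S_{lm}|$.

Consider an operating point with $|V_l|\ge|V_m|$. Then $\operatorname{Re}\{W_{lm}\}\le W_{ll}$, so $\sigma_{lm}=|S_{lm}|$. Also $|S_{lm}|\ge|S_{ml}|$, because the two ends carry currents of equal magnitude. By symmetry,

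$$\max\{\sigma_{lm},\sigma_{ml}\}=\max\{|S_{lm}|,|S_{ml}|\}$$

at every operating point.

Replacing $|S|$ by $\sigma$ thus leaves the feasible set of OPF unchanged, while it can only lower $L$ and enlarge the feasible set of ROPF. Both results hold for the modified problem, and hence for the original one. ∎

## IV. EXAMPLES

In both examples, the lines have $y_{lm}^*=\mathrm i$, there are no shunts or phase shifters, and $|V_k|=1$ is required at every bus. The only load is $P_{D_2}=1$. The generators at buses 1 and 2 have active power limits $[0,1]$, and the cost is $P_{G_2}$.

*Example 1:* This example shows that optimal multipliers may fail to exist, and that the upper voltage limits cannot be dropped from Theorem 1. Take two buses joined by one line, with $Q_{G_1}=Q_{G_2}=0$. Adding the two reactive balances gives $|V_1-V_2|^2\le0$. No power can be transferred, so $p=1$, and Theorem 1 gives $d=1$.

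For $\theta\in[0,\pi/2]$ with $t=v^2\sin\theta\le1$, consider the point

$$V_1=ve^{\theta\mathrm i},\qquad V_2=v,\qquad P_{G_1}=t,\qquad P_{G_2}=1-t.$$

For $v=1$, it violates only the two reactive balances, each by $v^2(1-\cos\theta)\le t^2/v^2$. If $\kappa$ is the sum of their multipliers, then

$$L\le1-t+\kappa t^2/v^2. \tag{8}$$

Taking $t>0$ small shows that $\inf_xL(x,\lambda)<1$ for every $\lambda$. The gap is zero, but no multiplier attains $d$.

Now remove the upper voltage limits. Still $p=1$, but (8) holds for all $v\ge1$. Taking $t=1$ and $v\to\infty$ gives $d\le0$.

*Example 2:* This example shows that (A2) cannot be dropped. Take a triangle with $P_{G_3}=0$, with $Q_{G_k}=3/2$ at all buses, and with the line limit $P_{12}^{\max}=P_{21}^{\max}=0$. If $\theta_{lm}$ is the angle across a line, then $S_{lm}=\sin\theta_{lm}+(1-\cos\theta_{lm})\mathrm i$.

The line limit forces $V_1=\pm V_2$, and the reactive balance at bus 1 rules out the minus sign. The active balance at bus 3 then gives $\operatorname{Re}\{S_{23}\}\ge0$. Bus 2 must supply its own load, so $p=1$. Consider the two operating points

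- $x'$: $\mathbf V=(1,1,1)$ and $\mathbf P_G=(0,1,0)$;
- $x''$: $\mathbf V=(1,-1,-\mathrm i)$ and $\mathbf P_G=(1,0,0)$.

Both satisfy every constraint other than the reactive balances. Their reactive injections are $(0,0,0)$ and $(3,3,2)$, whose mean is at most $3/2$ at each bus. Hence $g(x')+g(x'')\le0$, and

$$\tfrac12\big(L(x',\lambda)+L(x'',\lambda)\big)\le\tfrac12\qquad\text{for all }\lambda\ge0.$$

It follows that $d\le1/2<p$. By Theorem 1, one controllable phase shifter on any of the three lines removes the gap.

## V. CONCLUSIONS

This work gives a direct proof of the theorem of Sojoudi and Lavaei on OPF with load over-satisfaction, for resistive-inductive lines, convex costs, and finite generator and voltage limits. When every cycle has a controllable phase shifter, two operating points can always be averaged into a third. Applied to the minimizer of a quadratic penalty, this yields explicit multipliers whose dual values approach the optimal cost. The same averaging construction gives the exactness of the SOCP relaxation, which is a consequence here and plays no part in the duality argument.
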